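# What a Prior Is Worth: Instance-Optimal Collaborative Bandits without Historical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A mobile health program that schedules $H$ calls for each of $N$ beneficiaries over $M$ time slots faces a collaborative bandit problem. Bayesian methods for it benefit from a prior fitted to earlier deployments. We determine how much such a prior can be worth. Our benchmark is the regret per user, $B_H$, of the Bayes-optimal policy that knows the exact distribution of the rows of the reward matrix.

For users called in round-robin order, we give an algorithm with no prior whose regret per user is at most $(1+o(1))\frac{\log H}{\log\log H}B_H+\epsilon$. This holds on every matrix with $C$ user types once $N\ge \mathrm{poly}(M,1/\epsilon)\,H^{O(\log C)}$. It needs no separation, incoherence or conditioning, and for larger $N$ it extends to low-rank matrices and to all matrices. We prove that a factor of order $\log H/\log\log H$ is unavoidable for every population size up to $\exp(\mathrm{polylog}\,H)$.

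When users enroll one after another, the factor falls to $1$ and $\mathrm{poly}(C,M,H,1/\epsilon)$ users suffice. The best previous bound known to us was exponential in $\min(C,H)$.

## 1 Introduction

An automated health message helps only if the call is answered, and convenient calling times differ from person to person. Dasgupta et al. [1] study this scheduling problem for Kilkari, a maternal health program in India with millions of subscribers. They model it as a collaborative bandit in which users are called in round-robin order and the matrix of pick-up rates is roughly of low rank. They argue for a Bayesian method because it can use a prior from earlier runs of the program, and their experiments show that such a prior lowers regret.

A large population is itself a sample from the best possible prior, the distribution $G$ of the rows of the reward matrix. Can collaboration therefore replace the prior, and if not, how much is lost? Worst-case regret bounds do not say. With $C$ user types and $H$ calls per user, they give about $\sqrt{CH}$ per user. A policy that knows $G$ may have constant regret, for instance by making a few diagnostic calls in slots it knows to be poor.

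There are two obstacles to matching that policy. First, $H$ calls may be too few to identify any single user's type, and there are exponentially many adaptive policies to evaluate. Second, round-robin order keeps all users at the same stage. After $t$ passes nobody has been called more than $t$ times, so the program must act before it can see what its early calls will be good for.

We make three contributions.

1. **An instance-wise guarantee.** In round-robin order, a prior-free algorithm comes within a factor $(1+o(1))\log H/\log\log H$ of the policy that knows $G$ (Theorem 3).
2. **A matching lower bound.** No algorithm improves this factor by more than a constant, even with quasi-polynomially many users (Theorem 4).
3. **No loss under rolling enrollment.** If users arrive one after another, polynomially many of them suffice to learn the value of every $H$-call policy (Theorems 1 and 2).

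The results concern regret and population size. The algorithms are not computationally efficient, and we have not optimized the exponents.

## 2 Related Work

**Collaborative Multi-armed Bandits.** For $C$ clusters, Pal et al. [2] and Lee et al. [3] obtained regret of order $\sqrt{(N+M)T}$ over $T$ calls. Lu and Zhang [4] proved the optimal worst-case rate $\tilde O(\sqrt{C(N+M)T})$. Jedra et al. [5] treat low-rank matrices under incoherence. These bounds do not compare the learner with the best policy for the matrix at hand.

**Thompson Sampling and Learned Priors.** Hong et al. [6] analyze Thompson Sampling when the user types are known or approximately known. Meta-learning methods [7, 8] learn a prior from a sequence of tasks and compete with Thompson Sampling run on the true prior. That benchmark can be much weaker than the Bayes-optimal policy [9].

**Latent Bandits with Short Horizons.** The closest work is by Kwon et al. [10], who study users arriving one after another from a mixture of $C$ types. They learn a nearly Bayes-optimal policy from $O(\mathrm{poly}(M)+\mathrm{poly}(C,H)^{\min(C,H)})$ users. Theorem 2 removes the exponential term. We know of no earlier comparison with this benchmark in round-robin order.

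**Techniques.** Extending a basis one symbol at a time is familiar from automata learning [11], from flat extensions of moment matrices [12], and from learning low-rank sequence models with conditional queries [13]. We also use barycentric spanners [14], maximal-volume bases [15], and multiplicative-weights fitting of a distribution [16]. The lower bound combines moment matching for binomial mixtures, as in [17], with a halving argument of the kind used for online set cover [18].

## 3 Preliminaries

**Notation.** For a finitely supported distribution $P$ on $[0,1]^M$, write $P(F)=\mathbb E_{\theta\sim P}F(\theta)$ and $\|F\|_P=P(F^2)^{1/2}$. Logarithms are natural unless a base is shown. Throughout, $M,H,C\ge2$ and $0<\epsilon\le1/2$.

**Problem Formulation.** The reward matrix $\Theta\in[0,1]^{N\times M}$ is fixed and unknown. Calling user $i$ in slot $a$ gives an independent Bernoulli reward with mean $\Theta_{ia}$. Each user receives $H$ calls, so $T=NH$. If call $t$ goes to user $u(t)$ in slot $a(t)$, the regret is
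$$R(\Theta)=\sum_{t=1}^T\mathbb E\Big[\max_a\Theta_{u(t)a}-\Theta_{u(t)a(t)}\Big].$$
We consider two arrival orders.

- In a *cohort*, the round-robin order of [1], there are $H$ passes and each pass calls every user once.
- Under *rolling enrollment*, users arrive in uniformly random order, and each receives all her calls before the next arrives.

**The Benchmark.** Let $G$ be the distribution of a uniformly random row of $\Theta$. A *policy* $\pi$ chooses slots $a_1,a_2,\dots$ for one user from that user's own past rewards. Define
$$\rho_t(\pi)=\mathbb E_{\theta\sim G}\Big[\max_a\theta_a-\theta_{a_t}\Big],\qquad B_H(G)=\min_\pi\sum_{t=1}^H\rho_t(\pi).$$
A deterministic policy attains the minimum.

**Tests.** An *$h$-call test* is a binary decision tree of depth at most $h$. Its internal nodes name slots, its edges correspond to rewards, and its leaves carry labels in $[-1,1]$. We pad trees with ignored calls when convenient.

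We write $F(\theta)$ for the expected label of test $F$ on a user with row $\theta$. This is a polynomial of degree at most $h$. Running $F$ on a random user gives an unbiased estimate of $G(F)$ in $[-1,1]$. Let $\mathcal T_h$ be the compact set of $h$-call tests, and put
$$d_H(P,Q)=\max_{F\in\mathcal T_H}|P(F)-Q(F)|.$$
We use two properties of tests.

- *Products.* If $F\in\mathcal T_h$ and $F'\in\mathcal T_{h'}$, then $FF'\in\mathcal T_{h+h'}$: run one after the other and multiply the labels.
- *Cuts.* Cutting $F\in\mathcal T_{h+h'}$ at depth $h$ gives $F=\sum_\tau p_\tau F_\tau$. Here $p_\tau(\theta)$ is the probability of reaching node $\tau$, and $F_\tau\in\mathcal T_{h'}$ is the subtree there. At each $\theta$ this is a convex combination. Moreover, $\sum_\tau p_\tau x_\tau\in\mathcal T_h$ for any numbers $x_\tau\in[-1,1]$.

**Definition 1.** The distribution $G$, or the matrix $\Theta$, has *at most $C$ effective types* if some distribution on at most $C$ points of $[0,1]^M$ has the same moments as $G$ up to degree $H$.

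A matrix with $C$ distinct rows has at most $C$ effective types. By Carathéodory's theorem, a matrix of rank $r$ has at most $\binom{H+r}{r}$. In particular, every matrix has at most $\binom{H+M}{M}$, whatever the value of $N$. Tests with at most $H$ calls depend only on these moments, so when analyzing them we may assume that $G$ has at most $C$ atoms.

**Spanners.** Let $X$ be a bounded set spanning at most $C$ dimensions. Then some $C$ elements of $X$ represent every element of $X$ with coefficients in $[-2,2]$. To see this, take a basis from $X$ whose volume is at least half the supremum and apply Cramer's rule. If $X$ is compact, a maximizing basis gives coefficients in $[-1,1]$ [14].

## 4 Proposed Method

Both algorithms spend a small *pilot* group of users on learning the values $G(F)$. They use these values to plan for everyone else.

### 4.1 Certifying a Candidate Prior

We first show that a candidate prior $Q$, with any finite number of atoms, can be checked against all adaptive policies using polynomially many tests.

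Let $m=\lfloor H/2\rfloor$. For each $0\le t\le m$, choose $C+1$ tests $\phi_{t,0},\dots,\phi_{t,C}\in\mathcal T_t$ that span the largest volume in $L^2(Q)$. If the largest volume is zero, choose instead a spanner of $\mathcal T_t$ in $L^2(Q)$ with coefficients in $[-1,1]$, padded with zero tests.

Let $\mathcal B$ consist of all the tests
$$\phi_{t,c},\qquad \theta_a\phi_{t,c},\qquad(1-\theta_a)\phi_{t,c}.$$
Then $|\mathcal B|\le(m+1)(C+1)(2M+1)\le4CMH$. Let $\mathcal S(Q)$ be the set of products of two members of $\mathcal B$ that use at most $H$ calls in total.

**Theorem 1.** *Suppose $G$ has at most $C$ effective types, and let $\eta=\max_{F\in\mathcal S(Q)}|G(F)-Q(F)|$. Then*
$$d_H(G,Q)\le30\sqrt{C^5H^3M\eta}.$$

*Proof.* Assume that $G$ has at most $C$ atoms, and put $\gamma=(C+1)\sqrt\eta$.

*Step 1: approximation under $Q$.* We claim that each $F\in\mathcal T_t$ with $t\le m$ has an approximation $I_tF=\sum_c\alpha_c\phi_{t,c}$ satisfying
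$$|\alpha_c|\le1,\qquad\|F-I_tF\|_Q\le\gamma.\tag{1}$$
If the largest volume is zero, the spanner gives (1) with no error. This case includes $t=0$, where tests are constants and $I_0F=F$.

Otherwise let $I_tF$ be the orthogonal projection of $F$ onto the span of the $\phi_{t,c}$. Let $\Delta_c$ be the distance from $\phi_{t,c}$ to the span of the others. Replacing $\phi_{t,c}$ by $F$ cannot increase the volume, so for every $c$,
$$\alpha_c^2\Delta_c^2+\|F-I_tF\|_Q^2\le\Delta_c^2.$$
It remains to find one $c$ with $\Delta_c\le\gamma$. Since $G$ has at most $C$ atoms, some combination $f=\sum_cx_c\phi_{t,c}$ with $\max_c|x_c|=1$ vanishes on its support. Expanding $f^2$ in members of $\mathcal S(Q)$ gives $Q(f^2)\le(C+1)^2\eta=\gamma^2$. Any $c$ with $|x_c|=1$ therefore has $\Delta_c\le\gamma$.

*Step 2: one-call errors.* For $1\le t\le m$, cut $F\in\mathcal T_t$ after its first call, so that $F=\theta_aF_1+(1-\theta_a)F_0$. Define
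$$\xi_F=\theta_aI_{t-1}F_1+(1-\theta_a)I_{t-1}F_0-I_tF.$$
By (1), $\|\xi_F\|_Q\le3\gamma$. Also $\xi_F$ combines $3(C+1)$ members of $\mathcal B$, each with at most $m$ calls, using coefficients in $[-1,1]$. Hence
$$G(\xi_F^2)\le Q(\xi_F^2)+9(C+1)^2\eta\le18\gamma^2.$$

Let $\mathcal E(\theta)=\sup_{t,F}|\xi_F(\theta)|$. For $P\in\{G,Q\}$, take an orthonormal basis $(e_j)$ of the span of $\mathcal B$ in $L^2(P)$. By Cauchy–Schwarz, $\mathcal E^2\le18\gamma^2\sum_je_j^2$ on the support of $P$. Thus
$$P(\mathcal E)\le\gamma\sqrt{72CMH}.\tag{2}$$

*Step 3: errors add across calls.* We have
$$F-I_tF=\theta_a(F_1-I_{t-1}F_1)+(1-\theta_a)(F_0-I_{t-1}F_0)+\xi_F.$$
The first two terms form a convex combination at every $\theta$. Induction gives the pointwise bound
$$|F-I_tF|\le t\,\mathcal E\qquad(F\in\mathcal T_t,\ t\le m).\tag{3}$$

*Step 4: joining two halves.* Cut $F\in\mathcal T_H$ at depth $H-m$ and replace each subtree $F_\tau$ by $I_mF_\tau$. By (3), this changes $F$ by at most $m\mathcal E$. The result has the form $\sum_cA_c\phi_{m,c}$ with $A_c\in\mathcal T_{H-m}$.

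Now cut each $A_c$ after its first call and apply $I_{H-m-1}$ to both subtrees, which is allowed because $H-m-1\le m$. This changes each $A_c$ by at most $m\mathcal E$. We obtain a function $F^\circ$ with $|F-F^\circ|\le(C+2)m\mathcal E$. It combines $2(C+1)^2$ members of $\mathcal S(Q)$ with coefficients in $[-1,1]$. By (2) and $\eta\le2$,
$$|G(F)-Q(F)|\le(C+2)H\gamma\sqrt{72CMH}+2(C+1)^2\eta\le30\sqrt{C^5H^3M\eta}.\qquad\square$$

### 4.2 Learning under Rolling Enrollment

A candidate that fails the check can be corrected using the test it failed.

**Algorithm 1: Rolling enrollment.** Set $\eta=(\epsilon/(120H))^2/(C^5H^3M)$. Start with $Q$ uniform on the grid in $[0,1]^M$ of spacing $1/\lceil8H/\eta\rceil$.

1. On fresh pilot users, estimate $G(F)$ to within $\eta/8$ for every $F\in\mathcal S(Q)$.
2. If all estimates are within $7\eta/8$ of $Q(F)$, run the Bayes-optimal policy for $Q$ on all remaining users.
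3. Otherwise take a violating test $F$, negated if necessary so that its estimate exceeds $Q(F)$. Multiply the weights of $Q$ by $e^{\eta F/2}$, normalize, and return to step 1.

### 4.3 Learning within a Cohort

Algorithm 1 needs many consecutive experiments of length $H$, and a cohort has time for only one. We instead double the length of the tests at each stage. Put
$$q_k=2^{k+2}-2,\qquad D=\max(C^2,M)+1.$$
Stage $k$ occupies the $2^{k+1}$ passes ending with pass $q_k$, and is run only if $q_k<H$.

Write $h=2^k$. The stage begins with a list $\psi=(\psi_1,\dots,\psi_D)$ of tests in $\mathcal T_h$, where $\psi_1=1$, and a known map $\beta:\mathcal T_h\to[-4,4]^D$. The function $\langle\beta(F),\psi\rangle$ is our approximation of $F$. At stage $0$ the list is $1,\theta_1,\dots,\theta_M$ and the approximation is exact. Short lists are padded with zero tests.

**Algorithm 2: Stage $k$ of the cohort pilot, with accuracy $\eta$.**

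1. *Measure.* On fresh pilot users, in parallel, estimate every $G(\psi_d\psi_{d'})$ to within $\eta$. Call the symmetric matrix of estimates $\hat\Sigma$. Publish $\hat v_k(F)=\sum_d\beta_d(F)\hat\Sigma_{1d}$ for $F\in\mathcal T_h$.
2. *Compress.* Let $\Pi$ project onto the top $C$ eigenvectors of $\hat\Sigma$. Using a spanner, choose $\phi_1,\dots,\phi_C\in\mathcal T_h$ and $\alpha:\mathcal T_h\to[-2,2]^C$ such that $\Pi\beta(F)=\sum_c\alpha_c(F)\,\Pi\beta(\phi_c)$ for all $F$.
3. *Double.* The next list consists of $1$ and the products $\phi_c\phi_d$. For $F\in\mathcal T_{2h}$, cut at depth $h$ and put $A_c=\frac12\sum_\tau p_\tau\alpha_c(F_\tau)\in\mathcal T_h$. Give $\phi_c\phi_d$ the coefficient $2\alpha_d(A_c)$, and give the other entries coefficient $0$.

### 4.4 Scheduling Restarts

A new policy must collect its own diagnostic calls, so changing policy is costly and we do it rarely. Define
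$$\kappa_H=\min_{g\in\{1,2,\dots\}}\Big(\frac{\log_2H}{g}+2^{g+3}+3\Big)=(1+o(1))\frac{\log H}{\log\log H}.$$
The asymptotic value is reached with $2^g$ of order $\log H/(\log\log H)^2$. Let $g$ attain the minimum, and put $\lambda=2^{g+2}$.

For a deterministic $h$-call policy $\pi$ with rewards $Y_1,\dots,Y_h$, let $F_\pi\in\mathcal T_h$ be the test that follows $\pi$ and outputs
$$\frac{Y_1+\dots+Y_h+\lambda hY_h}{(1+\lambda)h}.$$

**Algorithm 3: Cohort.** Choose a uniformly random pilot group and run the stages of Algorithm 2 on it. Serve the other users as follows.

1. In passes $1$ and $2$, use one copy of EXP3 [19] for all of them, ignoring their identities.
2. After pass $q_k$, for $k=0,g,2g,\dots$, choose the $2^k$-call policy $\pi_k$ that maximizes $\hat v_k(F_\pi)$.
3. Run $\pi_k$ afresh on each user. Then repeat that user's last slot until the next restart.

## 5 Theoretical Bounds: The Price of a Missing Prior

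We begin with rolling enrollment, which is the simpler case. Full proofs are in Appendix A.

**Theorem 2.** *There is an absolute constant $c$ with the following property. If $\Theta$ has at most $C$ effective types and $N\ge(CMH/\epsilon)^c$, then under rolling enrollment Algorithm 1 satisfies*
$$R(\Theta)\le N\big(B_H(G)+\epsilon\big).$$

*Proof Sketch.* Each update lowers the relative entropy between a rounded copy of $G$ and $Q$, so there are polynomially many updates. When they stop, Theorem 1 shows that $Q$ predicts the value of every policy.

**Theorem 3.** *There is an absolute constant $c$ with the following property. If $\Theta$ has at most $C$ effective types and $N\ge(M/\epsilon)^cH^{c\log C}$, then in a cohort Algorithm 3 satisfies*
$$R(\Theta)\le N\big(\kappa_HB_H(G)+\epsilon\big).$$

*Proof Sketch.* Each doubling multiplies the approximation error by $O(C^2)$. At each restart, a prefix of the optimal policy is among the candidates. Every restart may pay for such a prefix again, but the costs of repeating the last slots sum to only $O(\lambda B_H)$.

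**Theorem 4.** *Let $L=\lceil\log_2(NH)\rceil+10$ and $K=\lfloor\log H/(12\log L)\rfloor$, and suppose $K\ge4$. For every cohort algorithm there is a matrix with $N$ users, at most $H$ slots and at most $H$ distinct rows such that*
$$B_H(G)\le4\qquad\text{and}\qquad R(\Theta)\ge NK/40.$$

*Proof Sketch.* The slots form $2^K$ families, and trying a new family costs a user constant regret. One family can be tuned perfectly using the successive digits of the user's base pick-up rate. A policy that knows $G$ chooses this family at once. The cohort learns its $K$-bit name one bit at a time, and must either keep changing family or stay poorly tuned.

**Remark.** Consider matrices with at most $H$ slots and $H$ types. Theorem 3 applies once $\log N$ exceeds a constant multiple of $\log^2H$. Theorem 4 gives $K=\Omega(\log H/\log\log H)$ whenever $\log N\le\log^AH$ for a fixed $A$. Throughout this range, the best competitive ratio is therefore $\Theta(\log H/\log\log H)$.

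The upper bounds also compare our algorithms with every Bayesian method.

**Corollary 5.** *Suppose the rows are i.i.d. given a latent variable, and $\Theta$ almost surely has at most $C$ effective types. Let $N$ be as in Theorem 3. Then the Bayesian regret of Algorithm 3 is at most $\kappa_H$ times that of any other algorithm, plus $\epsilon N$. Under rolling enrollment, with $N$ as in Theorem 2, Algorithm 1 achieves the same with factor $1$.*

*Proof.* Condition on the latent variable and let $G_0$ be the law of a row. The other users' rows are independent of user $i$'s row. Any algorithm thus acts on user $i$ as a randomized policy, and its total regret is at least $NB_H(G_0)$. Evaluating the optimal policy for $G_0$ on the empirical distribution $G$ gives $\mathbb EB_H(G)\le B_H(G_0)$. Now apply Theorems 2 and 3. $\square$

This covers the factorization model of [1] when users share a common prior, with exact Thompson Sampling as one of the competitors.

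## 6 Conclusion and Future Work

In a large cohort, perfect knowledge of the population can lower regret by a factor of order $\log H/\log\log H$, and by no more. Staggering enrollment removes that advantage.

Algorithm 1 learns $G$ in the distance $d_H$. It can therefore also optimize any bounded function of a user's call record, such as the number of attempts or a drop-off indicator, provided pilot users receive all $H$ calls.

We leave open whether a cohort of size $\mathrm{poly}(C,M,H)$ attains the ratio of Theorem 3, and whether populations beyond $\exp(\mathrm{polylog}\,H)$ allow a smaller ratio. The hard matrices have a growing number of types, so the best ratio for fixed $C$ is also open.

## 7 Ethical Considerations

This work uses no beneficiary data. Its guarantees are averages over users, and pilot users may be called at inconvenient times throughout. A deployment would need to limit that burden.

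## References

1. A. Dasgupta, G. Jain, A. Suggala, K. Shanmugam, M. Tambe, A. Taneja. Bayesian collaborative bandits with Thompson sampling for improved outreach in maternal health program. arXiv:2410.21405, 2024.
2. S. Pal, A. Suggala, K. Shanmugam, P. Jain. Optimal algorithms for latent bandits with cluster structure. AISTATS, 2023.
3. C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, C. Szepesvári. Context-lumpable stochastic bandits. NeurIPS, 2023.
4. C. Lu, Z. Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.
5. Y. Jedra, W. Réveillard, S. Stojanovic, A. Proutiere. Low-rank bandits via tight two-to-infinity singular subspace recovery. ICML, 2024.
6. J. Hong, B. Kveton, M. Zaheer, Y. Chow, A. Ahmed, C. Boutilier. Latent bandits revisited. NeurIPS, 2020.
7. B. Kveton et al. Meta-Thompson sampling. ICML, 2021.
8. H. Bastani, D. Simchi-Levi, R. Zhu. Meta dynamic pricing: transfer learning across experiments. *Management Science*, 2022.
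9. D. Russo, B. Van Roy. Learning to optimize via information-directed sampling. *Operations Research*, 2018.
10. J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. Tractable optimality in episodic latent MABs. NeurIPS, 2022.
11. A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, S. Varricchio. Learning functions represented as multiplicity automata. *JACM*, 2000.
12. R. Curto, L. Fialkow. Solution of the truncated complex moment problem for flat data. *Memoirs of the AMS*, 1996.
13. A. Liu, A. Moitra. Model stealing for any low-rank language model. STOC, 2025.
14. B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
15. S. Goreinov, E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics*, 2001.
16. M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
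17. R. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. ICML, 2019.
18. N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, J. Naor. The online set cover problem. STOC, 2003.
19. P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

## A Proof of Theoretical Results

Both upper bounds use the following accounting. A random ordered sample of $n$ pilots can be coupled with $n$ independent draws from $G$, except with probability $n^2/N$. This exception and the pilots' own calls cost at most $2Hn^2/N$ per user.

Given the pilots and their data, the learned policies are fixed. Since regret is nonnegative, the total regret of these policies on the other users is at most $N$ times their regret under $G$.

### A.1 Proof of Theorem 2

Let $G'$ be $G$ with each row rounded to the grid. Moving every coordinate by at most $x$ changes the law of an $H$-call record by at most $Hx$ in total variation. Hence $d_H(G,G')\le\eta/4$.

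Suppose all estimates are accurate. At an update from $Q$ to $Q^+$ we have $G'(F)-Q(F)\ge\eta/2$. Hoeffding's lemma gives $\log Q(e^{\eta F/2})\le\frac\eta2Q(F)+\frac{\eta^2}8$, so
$$\mathrm{KL}(G'\|Q^+)-\mathrm{KL}(G'\|Q)=-\tfrac\eta2G'(F)+\log Q(e^{\eta F/2})\le-\tfrac{\eta^2}8.$$
The initial divergence is at most $M\log(\lceil8H/\eta\rceil+1)$. There are therefore $O(M\eta^{-2}\log(H/\eta))$ iterations, and we cap the loop at this bound.

Each iteration estimates at most $(4CMH)^2$ tests. With $O(\eta^{-2}\log(CMH/\epsilon))$ users per test, Hoeffding's inequality makes all estimates accurate except with probability $\epsilon/(4H)$. The total number $n$ of pilots is polynomial in $C,M,H,1/\epsilon$.

When the loop stops, $G$ and $Q$ agree to within $\eta$ on $\mathcal S(Q)$. Theorem 1 then gives $d_H(G,Q)\le\epsilon/(4H)$. A policy's total reward divided by $H$ is a test, so the optimal policy for $Q$ has regret at most $B_H(G)+\epsilon/2$ under $G$. Inaccurate estimates contribute at most $\epsilon/4$ per user, and $2Hn^2/N\le\epsilon/4$ when $c$ is large enough. $\square$

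### A.2 Proof of Theorem 3

**Lemma 6.** *If every estimate in Algorithm 2 is accurate to within $\eta\le1$, then for every stage $k$ and every $F\in\mathcal T_{2^k}$,*
$$|\hat v_k(F)-G(F)|\le6D\sqrt{C\eta}\,(10C^2)^k.$$

*Proof.* Every measured test uses at most $H$ calls. We may thus assume that $G$ has at most $C$ atoms $\theta^{(j)}$, with weights $w_j$. Define
$$\|f\|_*=\max_j\sqrt{w_j}\,|f(\theta^{(j)})|.$$
Then $\|f\|_*\le\|f\|_G$ and $|G(f)|\le\sqrt C\|f\|_*$. Let $e_k=\sup_F\|F-\langle\beta(F),\psi\rangle\|_*$ at stage $k$, so that $e_0=0$. Put $\gamma=6D\sqrt\eta$.

The matrix $\Sigma=G(\psi\psi^\top)$ has rank at most $C$, and $\|\hat\Sigma-\Sigma\|_{\rm op}\le D\eta$. By Weyl's inequality, the $(C+1)$-st eigenvalue of $\hat\Sigma$ is at most $D\eta$. Hence $x^\top\Sigma x\le2D\eta\|x\|_2^2$ whenever $\Pi x=0$.

Apply this to $x=\beta(F)-\sum_c\alpha_c(F)\beta(\phi_c)$, which has $\|x\|_\infty\le4(2C+1)$. We get $\|\langle x,\psi\rangle\|_*\le(2C+1)\gamma$. Adding the approximation errors of $F$ and of the $\phi_c$ yields
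$$\Big\|F-\sum_c\alpha_c(F)\phi_c\Big\|_*\le e':=(2C+1)(e_k+\gamma).$$

Now let $F=\sum_\tau p_\tau F_\tau\in\mathcal T_{2^{k+1}}$. Replacing every $F_\tau$ by its expansion in the $\phi_c$ costs at most $e'$, because the sum is a convex combination at each atom. The result is $2\sum_cA_c\phi_c$. Expanding each $A_c$ costs at most $2Ce'$ more.

Thus $e_{k+1}\le(2C+1)^2(e_k+\gamma)$, and induction gives $e_k+\gamma\le(10C^2)^k\gamma$. Finally,
$$|\hat v_k(F)-G(F)|\le\sqrt Ce_k+4D\eta\le\sqrt C(e_k+\gamma).\qquad\square$$

*Size of the pilot group.* Let $\epsilon_0=\epsilon/(8(1+\lambda)H)$, and choose $\eta$ so that
$$6D\sqrt{C\eta}\,(10C^2)^{\log_2H}=\epsilon_0.$$
There are at most $D^2\log_2H$ estimates. With $n=(M/\epsilon)^{O(1)}H^{O(\log C)}$ pilots, all are accurate except with probability $\epsilon/(4H)$. Assume they are. By Lemma 6, every $\hat v_k$ then has error at most $\epsilon_0$.

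*Cost of one restart.* Put $h=2^k$. The policy $\pi_k$ and its repeated last slot are used for at most $q_{k+g}-q_k\le\lambda h$ passes. Their regret under $G$ is at most $J_k(\pi_k)$, where
$$J_k(\pi)=\sum_{t\le h}\rho_t(\pi)+\lambda h\rho_h(\pi)=(1+\lambda)h\Big(G(\max_a\theta_a)-G(F_\pi)\Big).$$
The unknown term $G(\max_a\theta_a)$ does not depend on $\pi$. Hence $\pi_k$ minimizes $J_k$ up to $2(1+\lambda)h\epsilon_0$.

Let $\pi^*$ attain $B=B_H(G)$, and put $\sigma_k=\min_{t\le2^k}\rho_t(\pi^*)$. One candidate follows $\pi^*$ up to a minimizing time and then repeats the slot chosen at that time. Its first $h$ calls cost at most $B$, and its last call costs $\sigma_k$. Therefore
$$J_k(\pi_k)\le B+\lambda2^k\sigma_k+2(1+\lambda)2^k\epsilon_0.$$

*Sum over restarts.* We have
$$2^k\sigma_k\le2\sum_{2^{k-1}<t\le2^k}\rho_t(\pi^*),$$
and these ranges are disjoint, so $\sum_k2^k\sigma_k\le2B$. There are at most $1+(\log_2H)/g$ restarts, and $\sum_k2^k\le H$. The regret per user after pass $2$ is thus at most
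$$\Big(\frac{\log_2H}{g}+1+2\lambda\Big)B+\frac\epsilon4.$$

*The first two passes.* Over $s$ rounds with rewards in $[0,1]$, EXP3 has expected regret at most $2.63\sqrt{sM\log M}$ against any fixed slot [19]. Compare it with the first slot of $\pi^*$, whose regret under $G$ is at most $B$. The first two passes cost at most $2B+2.63\sqrt{2M\log M/N}$ per user.

The coefficients of $B$ add up to $\kappa_H$. Inaccurate estimates contribute at most $\epsilon/4$. The EXP3 term and the pilot term $2Hn^2/N$ are each at most $\epsilon/4$ when $c$ is large enough. $\square$

### A.3 Proof of Theorem 4

**Parameters.** The definitions give $L^{12K}\le H$ and $K\le L/36$. For $1\le k\le K$, put
$$\delta_k=L^{-3(K+k)},\qquad s_k=\delta_k^2/L^2,\qquad t_k=\delta_k^{-2}/L^3.$$
Then
$$t_K\le H,\qquad s_{k-1}t_k=L\ \ (k\ge2),\qquad\sum_ks_k\le2s_1=2\delta_K/L^8.$$

Fix a multiset $\Omega$ of $8^K$ binary strings $w=(w_b)_{b\in\{0,1\}^K}$ with the following property. Every assignment to any $j\le K$ coordinates has frequency between $\frac122^{-j}$ and $\frac322^{-j}$.

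Such a multiset exists. It suffices to check $j=K$, and by Chernoff's bound a random multiset fails with probability at most $2^{K^2+K+1}e^{-4^K/12}<1$. Under the uniform law on $\Omega$, given fewer than $K$ coordinates, any other coordinate takes each value with probability at least $1/6$.

**The populations.** For $\nu\in\{0,1\}^K$, draw a row from $G_\nu$ as follows.

1. Draw $w$ uniformly from $\Omega$.
2. Draw independent uniform bits $\zeta_{k,0}$ and $\zeta_{k,1}$ for each $k\le K$.
3. Independently for each $k$, draw $Z_k$ from $\mathrm{Bin}(L,1/2)$ conditioned on $Z_k\equiv\zeta_{k,\nu_k}\pmod2$.
4. Put $\mu=\frac12+\sum_k\delta_kZ_k$.

The slots are triples $(b,x,y)\in\{0,1\}^K\times\{0,1\}\times\{0,1\}^K$, with means
$$\theta_{b,x,y}=\mathbf 1[x=w_b]\Big(\mu-\sum_ks_k\mathbf 1[y_k\ne\zeta_{k,b_k}]\Big).$$
Call $b$ the *family* of the slot, and call the slot *live* if $x=w_b$. The best mean is $\mu$, and all live means lie in $[0.49,0.51]$. There are $2^{2K+1}\le H$ slots, and $G_\nu$ has at most $(32(L+1))^K\le H$ atoms.

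We draw $\nu$ uniformly and then draw the $N$ rows independently from $G_\nu$.

**Step 1: knowing $\nu$ gives constant regret.** Use only family $\nu$, starting with $y=0$. Alternate $x=0,1$ until the first success, which identifies $w_\nu$. The expected regret so far is at most $0.51\cdot2/0.49<2.1$. From then on, call only live slots.

After $n_k=32L/\delta_k^2$ such calls, let $\hat\mu$ be their average reward. By the Azuma–Hoeffding inequality, $|\hat\mu-\mu|\le\delta_k/8+2s_1$ except with probability $2e^{-L}$. Also $\sum_{l>k}\delta_lZ_l\le2\delta_k/L^2$. Rounding $(\hat\mu-\frac12)/\delta_k$ to the nearest integer therefore gives
$$\sum_{l\le k}L^{3(k-l)}Z_l,$$
whose last digit in base $L^3$ is $Z_k$. Set $y_k$ to the parity of that digit from then on.

Coordinate $k$ costs at most $s_kn_k+2e^{-L}Hs_k\le33/L$ in expectation. The total is below $2.1+33K/L<4$ for every row in the support of $G_\nu$. Hence every matrix we can draw has $B_H(G)\le4$.

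**Step 2: the cohort cannot learn $\nu_k$ by pass $t_k$.** Let $\nu'$ be $\nu$ with bit $k$ flipped. We show that the laws of the first $t_k$ passes under $\nu$ and $\nu'$ differ by at most $0.01$ in total variation.

Change the users from $G_\nu$ to $G_{\nu'}$ one at a time. For the user being changed, condition on the other rows and on all her variables except $Z_k$. These have the same law in both cases. The probability of any event in the first $t_k$ passes is then a polynomial $f$ in her value of $\mu$.

For $p\in[0.49,0.51]$ and complex $|z|\le1/8$,
$$|p+z|+|1-p-z|\le1+3|z|^2.$$
This follows from $|v|\le\operatorname{Re}v+(\operatorname{Im}v)^2/(2\operatorname{Re}v)$ for $\operatorname{Re}v>0$. The user receives $t_k$ calls, so summing absolute values over histories gives $|f(\mu+z)|\le(1+3|z|^2)^{t_k}$. Cauchy's estimate on the circle $|z|=(3t_k)^{-1/2}$ yields
$$|f^{(L)}(\mu)|\le e\,L!\,(3t_k)^{L/2}$$
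throughout the real interval in which $\mu$ varies.

The two conditional laws of $Z_k$ either coincide or are the even and odd binomial laws. Write $\mu=\mu_0+\delta_kZ_k$. The two probabilities of the event differ by at most
$$2^{1-L}\Big|\sum_{j=0}^L(-1)^j\binom Ljf(\mu_0+j\delta_k)\Big|\le2^{1-L}\delta_k^L\max|f^{(L)}|\le2e\,2^{-L},$$
because $L\delta_k\sqrt{3t_k}=\sqrt{3/L}\le1$. Summing over users gives $2eN2^{-L}<0.01$.

For the remaining steps, fix a user $i$, and let $R_i$ be her expected regret. Let $\mathcal A_k$ be the set of families she has tried by pass $t_k$. For $2\le k\le K$, let $E_k$ be the event that some family in $\mathcal A_k$ agrees with $\nu$ in its first $k-1$ bits. Put $E=\bigcap_{k=2}^KE_k$.

**Step 3: keeping up with $\nu$ is costly.** Let $W_k$ be the event that some family in $\mathcal A_k$ first disagrees with $\nu$ at bit $k$. As sets of histories, $E_k(\nu)=W_k(\nu)\cup W_k(\nu')$. Step 2, averaged over $\nu$, gives
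$$2\Pr(W_k)\ge\Pr(E)-0.01.$$
Different values of $k$ have different witnesses. If the user tries $X$ families in total, then
$$\mathbb E\min(X,K)\ge\sum_{k=2}^K\Pr(W_k)\ge\frac{K-1}2\big(\Pr(E)-0.01\big).$$

Consider her first call in any of the first $K$ families she tries. The history so far depends on her string $w$ only through the coordinates of families she has already tried. Conditional on those coordinates and the history, the chosen slot fails to be live with probability at least $1/6$. It then costs $\mu\ge1/2$. Therefore
$$R_i\ge\frac{K-1}{24}\big(\Pr(E)-0.01\big).\tag{4}$$

**Step 4: falling behind is costly.** Let $\bar\theta$ be her row $\theta$ with all the bits $\zeta_{l,1-\nu_l}$ flipped. This operation preserves $w$, $\mu$ and the law $G_\nu$. Let $\ell_\theta$ be the regret of her first $t_K$ calls, evaluated with row $\theta$ and capped at $K$.

Suppose $E_k$ fails. Then each of her first $t_k$ calls uses a family with $b_l\ne\nu_l$ for some $l<k$. Such a call costs at least $s_l\ge s_{k-1}$ under at least one of $\theta$ and $\bar\theta$. Since $s_{k-1}t_k=L\ge K$, we have $\ell_\theta+\ell_{\bar\theta}\ge K$ on $E^c$.

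The two rows have the same live slots, and their means differ by at most $2s_1$. With the other rows fixed, the laws of the first $t_K$ passes under $\theta$ and $\bar\theta$ have relative entropy at most $5t_K(2s_1)^2=20L^{-19}$. By Pinsker's inequality, their total variation distance is below $0.01$. Hence
$$\mathbb E_\theta\ell_\theta+\mathbb E_{\bar\theta}\ell_{\bar\theta}\ge K\big(\Pr\nolimits_\theta(E^c)-0.01\big).$$
Averaging gives
$$R_i\ge\frac K2\big(\Pr(E^c)-0.01\big).\tag{5}$$

If $\Pr(E)\ge0.9$, then (4) and $K\ge4$ give $R_i\ge K/40$. Otherwise (5) gives the same bound. Summing over users, the regret averaged over our random matrix is at least $NK/40$. Some matrix in the support attains this value, and by Step 1 it has $B_H(G)\le4$. $\square$
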